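# Logically Closed Semilinear Extensions of the Regular Languages Come from Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a language family *closed* if it contains the regular languages and is closed under Boolean operations, letter-to-letter morphisms and their inverses. We show that a language belongs to a closed family of semilinear languages if and only if it becomes regular under a *folding*. A folding cuts a word into parts of fixed proportions and reads them simultaneously, where proportions and directions may depend periodically on the length. No grammar, and not even computability, is assumed. We classify all finitely generated closed semilinear families. Each of them can be learned from queries through one fixed permutation family, in time polynomial in the size of the automaton for the permuted language and in the length of the counterexamples. Closed families of context-free languages contain only finite unions of fixed-rate linear languages. The even linear languages form a maximal closed context-free family, and the even linear simple matrix languages form a maximal closed semilinear family.

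**Keywords:** Formal languages, permutations, control sets, semilinearity, monadic second-order logic, query learning.

## 1 Introduction

In this paper, we prove a converse to the preprocessing methods of Fernau and Sempere [11]. They learn a non-regular language by permuting the letters of each word, or by passing to its control word in a fixed grammar, and handing the result to a learner for regular languages. The main families treated in this way are:

- the even linear and, more generally, the fixed-rate linear languages [1,2,17],
- the even equal matrix and even linear simple matrix languages [10,18], and
- the hierarchies obtained by iterating these constructions [19].

Fernau and Sempere observe that the languages they obtain are semilinear [11, Corollary 10]. They ask which families their methods produce, and they answer this in special cases.

Once its rate, degree or level is fixed, each of the families above has three further properties:

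1. it contains the regular languages;
2. it is closed under Boolean operations;
3. it is closed under letter-to-letter morphisms and their inverses.

We call such a family *closed*. These are the properties needed to translate monadic second-order logic into the family. One might expect many closed semilinear families that have nothing to do with permutations, for instance inside the context-free or the multiple context-free languages. We show that there are none.

- An arbitrary language lies in a closed semilinear family iff it is regular after a permutation of a special kind, a *folding*. The closed family it generates is then described exactly by finitely many geometric *patterns*, one for each residue class of lengths (Theorem 9).
- If all members of the family are context-free, only three kinds of pattern occur. On each residue class of lengths, the languages then come from the uniformly described linear grammars of [11, Definition 11] (Theorem 18).
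- The family given by the parallel grammars of [11, Definition 16] has no proper closed semilinear extension (Corollary 19).
- Every finitely generated closed semilinear family has a decidable equivalence problem and can be learned from queries by the permutation method (Corollary 20).

The closest earlier results make assumptions that exclude the examples above. Zetzsche, Kuske and Lohrey [21] show that a Boolean closed full trio with a non-regular member contains the arithmetical hierarchy. Thus, if erasing morphisms are allowed, the regular languages are the only semilinear example. Bojańczyk, Kelmendi, Stefański and Zetzsche [7] study exactly our closure operations on infinite words, for languages with a neutral letter. Bès [5] treats predicates that depend only on cardinalities. To our knowledge, the closed families had not been classified even within the linear languages.

Several ideas in our proof have precedents. Expressing the Nerode equivalence inside the family is the starting point of [7,21]. The matrix of a set predicate across a cut appears in [6]. Grids and pairing functions are the classical obstructions in monadic logic [4,8,16], and automata with length-dependent advice are studied in [12].

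The proof has three steps. We first turn a large Nerode index into a large definable matching between positions (Section 4). We then show that semilinearity confines these matchings, up to bounded exceptions, to finitely many line segments, whose affine maps have finite orbits (Section 5). Finally, we fold the word along these maps (Section 6).

## 2 Formal Language Definitions

*Notations:* We write $[n]=\{1,\dots,n\}$ for the positions of a word of length $n$. Intervals of positions are nonempty. "Bounded" and $O(1)$ mean bounded independently of $n$. REG, LIN and CF are the regular, linear and context-free languages. A *coding* is a letter-to-letter morphism.

For a family $\Psi=(\psi_n)$ of permutations of $[n]$, let $\Psi(w_1\cdots w_n)=w_{\psi_n(1)}\cdots w_{\psi_n(n)}$ and
$$\Psi^{-1}(\mathrm{REG})=\{K\mid \Psi(K)\in\mathrm{REG}\}.$$

A subset of $\mathbb N^d$ is *linear* if it has the form $v_0+\mathbb Nv_1+\dots+\mathbb Nv_t$, with *periods* $v_1,\dots,v_t$. It is *semilinear* if it is a finite union of linear sets. A language is semilinear if its Parikh image is, and a family is semilinear if all its members are.

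**Definition 1.** A family of languages over arbitrary finite alphabets is *closed* if it contains REG and is closed under union, complement, codings and inverse codings. The least closed family containing $L$ is denoted by $\langle L\rangle$.

Every finitely generated closed family has the form $\langle L\rangle$: rename the generators to disjoint alphabets and take their union.

For $L\subseteq\Sigma^*$, let MSO+$L$ be monadic second-order logic over $([n],<)$ with an additional atom "$u\in L$". Here $u$ is a word of length $n$, represented by a tuple of set variables. A position, relation or language is *definable* if one formula defines it for all $n$. Set parameters are allowed only where we say so.

The definable languages are exactly the members of $\langle L\rangle$. This follows by the usual proof of the Büchi–Elgot–Trakhtenbrot theorem, in which codings correspond to existential quantifiers [7,20]. The logic can express constant distances, congruences, transitive closures of binary relations, and the lexicographic order on words. Since finite languages are regular, we may always disregard finitely many lengths.

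**Lemma 2.** *Let $\langle L\rangle$ be semilinear.*

1. *If $R_n\subseteq[n]^d$ is definable, then $\{(n,\bar x)\mid \bar x\in R_n\}$ is semilinear.*
2. *For large $n$, a definable position is an affine function of $n$ on each residue class modulo some constant. The truth value of a sentence is eventually periodic in $n$.*
3. *Suppose that $X_n\subseteq[n]$ and $\{(n,x)\mid x\in X_n\}$ is semilinear. For some $d$, and likewise for each multiple of it, only boundedly many $x$ have exactly one of $x,x+d$ in $X_n$. Hence $X_n$ is a union of boundedly many arithmetic progressions of difference $d$.*

*Proof.* For the first item, split $R_n$ according to the order of the coordinates, and encode $x_1\le\dots\le x_d$ as $a_0^{x_1}a_1^{x_2-x_1}\cdots a_d^{n-x_d}$. The resulting languages are definable, hence semilinear.

Semilinear sets are the Presburger definable sets [13], that is, the Boolean combinations of linear inequalities and congruences. This gives the other two items. For the third, note that for fixed $n$ the inequalities cut $[n]$ into boundedly many intervals, on each of which only the congruences matter. □

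## 3 Permutation Families from Rate Vectors

**Definition 3.** A *rate vector* is a tuple $\rho=(\rho_1,\dots,\rho_m)$ of nonzero integers. Put $r=\sum_j|\rho_j|$ and write $n=rq+e$ with $0\le e<r$. Cut $[n]$ into $m$ consecutive *zones* of lengths $|\rho_j|q$, giving the $e$ extra positions to the last zone. Zone $j$ is read from left to right if $\rho_j>0$, and from right to left otherwise.

In each *round* $\theta=0,\dots,q-1$, read the next $|\rho_j|$ positions of zone $j$, for $j=1,\dots,m$. Finally, read the $e$ left-over positions from left to right. The family $\Psi_\rho$ lists the letters of a word in this order.

A *folding* is given by rate vectors $\rho^{(0)},\dots,\rho^{(M-1)}$ and uses $\rho^{(n\bmod M)}$ on words of length $n$.

There is a corresponding matrix grammar. It starts with $S\to A_1\cdots A_m$. Each further step simultaneously replaces every $A_j$ by $u_jA_j$ (if $\rho_j>0$) or by $A_ju_j$ (if $\rho_j<0$), where $|u_j|=|\rho_j|$. The last step erases $A_1,\dots,A_{m-1}$ and replaces $A_m$ by a word shorter than $r$.

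Every word $w$ has exactly one derivation. Its control word is essentially $\Psi_\rho(w)$ cut into factors of length $r$. Hence the languages generated under regular control sets are those of $\Psi_\rho^{-1}(\mathrm{REG})$.

*Example 4.* For $\rho=(1,-1)$ and $n=7$, the reading order is $1,7,2,6,3,5,4$. This vector gives the even linear languages. For $a,b\ge1$, the vector $(a,-b)$ gives the *fixed-rate linear* languages of [2] and [11, Definition 11], whose rules $A\to uBv$ satisfy $|u|=a$ and $|v|=b$. The vectors with entries $\pm1$ give the families of [11, Definition 16].

We now describe the zones in the limit. The *boundaries* of $\rho$ are the numbers $c_j=(|\rho_1|+\dots+|\rho_j|)/r$ for $0\le j\le m$. *Block* $j$ is the real interval $[c_{j-1},c_j]$, directed like zone $j$. Let $b_j$ be its starting point. The affine map
$$\varphi_{jk}(\xi)=b_k+\frac{\rho_k}{\rho_j}(\xi-b_j)$$
takes block $j$ onto block $k$ and preserves their directions.

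The *anchor* $a_j(\theta)$ is the first position of zone $j$ read in round $\theta$. It equals $b_jn+\rho_j\theta$ plus a constant depending only on $j$ and $e$. Therefore the relation
$$S_{jk}=\{(a_j(\theta),a_k(\theta))\mid 0\le\theta<q\}$$
lies on a line $y=n\varphi_{jk}(x/n)+\kappa$, where $\kappa$ depends only on $j,k,e$.

**Definition 5.** A *pattern* $\Pi=(\rho,\sim)$ is a rate vector together with an equivalence relation on its blocks. $\mathrm{FOLD}(\Pi)$ is the family of languages MSO-definable from $<$ and the relations $S_{jk}$ with $j\sim k$. We identify $\rho$ with the pattern in which all blocks are equivalent.

A language $K$ belongs to $\mathrm{FOLD}(\Pi_0,\dots,\Pi_{M-1})$ if, for every $i$, its words of length congruent to $i$ modulo $M$ form a language in $\mathrm{FOLD}(\Pi_i)$.

All these families are closed. Each is generated by finitely many languages, which mark the pairs of the relations $S_{jk}$. Note that $S_{jj}$ makes zone $j$ definable.

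**Lemma 6.** *$\mathrm{FOLD}(\rho)=\Psi_\rho^{-1}(\mathrm{REG})$. Consequently, all families of Definition 5 are semilinear.*

*Proof.* The reading order is definable from $<$ and the $S_{jk}$. Conversely, the reading order identifies the left-over positions as its last $n\bmod r$ elements. For any other position, its rank modulo $r$ determines its zone and its place within the round. This defines $<$ and the $S_{jk}$. Now apply the Büchi–Elgot–Trakhtenbrot theorem.

For the second claim, $\mathrm{FOLD}(\rho,\sim)\subseteq\mathrm{FOLD}(\rho)$, and permutations preserve Parikh images. □

The next lemma disposes of rounding errors. It holds in any extension of MSO over $([n],<)$.

**Lemma 7.** *Let $\sigma,\tau,\kappa,\kappa'$ be rational. Let $R$ be a definable relation lying on the line $y=\sigma x+\tau n+\kappa$. Let $X$ be a definable set whose elements are at bounded distance from the domain of $R$. Then*
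$$\{(x,y)\in X\times[n]\mid y=\sigma x+\tau n+\kappa'\}$$
*is definable. The same holds if $\kappa,\kappa'$ depend periodically on $n$.*

*Proof.* Let $D$ bound the distance. A pair $(x',y')$ with $x'\in X$ is in the relation iff some $(x,y)\in R$ satisfies $|x'-x|\le D$ and $y'-y=\sigma(x'-x)+\kappa'-\kappa$. This is a finite disjunction of conditions on constant distances. □

Write $\Pi\preceq\Pi'$ if the following two conditions hold:

- every boundary of $\Pi$ is a boundary of $\Pi'$;
- whenever $j\sim k$ and $j'$ is a block of $\Pi'$ inside block $j$, we have $\varphi_{jk}=\varphi'_{j'k'}$ for some $k'\sim'j'$.

**Proposition 8.** *If $\Pi\preceq\Pi'$, then $\mathrm{FOLD}(\Pi)\subseteq\mathrm{FOLD}(\Pi')$. Conversely, if this inclusion holds after restriction to some residue class of lengths, then $\Pi\preceq\Pi'$.*

*Proof.* Suppose $\Pi\preceq\Pi'$. The ends of the zones of $\Pi$ differ from ends of zones of $\Pi'$ by bounded amounts that are periodic in $n$. So the anchors of $\Pi$ are definable from $\Pi'$. For each $j'$ inside $j$, apply Lemma 7 to $S'_{j'k'}$ and to the anchors of zone $j$ lying in or near zone $j'$. The union of the resulting relations is $S_{jk}$.

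For the converse, encode one or two marked positions of $[n]$ as follows. Write one factor for each class of $\sim'$, with separators between the factors. The $\theta$-th letter of a factor records the marks among the positions that round $\theta$ reads in the zones of that class. A last letter records the left-over positions and their marks.

A position thus corresponds to a letter and one of finitely many slots. In these terms, $<$ and the relations of $\Pi'$ are MSO-expressible. Hence every relation definable from $\Pi'$ is tested on the encodings by a finite automaton. Choose $p$ such that the $p$-th power of the unmarked letter acts idempotently. A marked letter with $2p$ unmarked letters on either side can be moved by $p$ places without changing $n$ or acceptance.

The first and the last anchor of zone $j$ of $\Pi$ are uniquely defined, so they cannot be moved. Hence the ends of block $j$ are boundaries of $\Pi'$.

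Now let $j\sim k$, and let $j'$ lie inside $j$. Take an interior point $\xi$ of $j'$ such that $\varphi_{jk}(\xi)$ is not a boundary of $\Pi'$. Choose $(x,y)\in S_{jk}$ with $x=\xi n+O(1)$. Since $x$ determines $y$, the mark of $y$ cannot be moved on its own. For large $n$, it must therefore be in the same factor as the mark of $x$, at bounded distance. Dividing by $n$ gives $\varphi_{jk}(\xi)=\varphi'_{j'k'}(\xi)$ for some $k'\sim'j'$. One $k'$ serves for two different points $\xi$, so the two affine maps coincide. □

In particular, $\mathrm{FOLD}(\Pi)$ determines $\Pi$ up to scaling $\rho$ and reversing all directions within a class. We can now state the main result.

**Theorem 9.** *For an arbitrary language $L$, the following are equivalent.*

1. *Every language in $\langle L\rangle$ is semilinear.*
2. *$\langle L\rangle=\mathrm{FOLD}(\Pi_0,\dots,\Pi_{M-1})$ for some patterns $\Pi_i$.*
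3. *$\Psi(L)$ is regular for some folding $\Psi$.*

Lemma 6 gives $2\Rightarrow3$. It also shows that $\Psi^{-1}(\mathrm{REG})$ is closed and semilinear for every folding $\Psi$, which gives $3\Rightarrow1$. The next three sections prove $1\Rightarrow2$. From now on, definability refers to MSO+$L$.

## 4 From Nerode Classes to Matchings

Let $A\subseteq[n]$ and $B=[n]\setminus A$. For $u\in\Sigma^A$ and $v\in\Sigma^B$, let $u\oplus v$ be the word of length $n$ that they form together. Put
$$u\equiv_Au'\iff \forall v\in\Sigma^B\ (u\oplus v\in L\Leftrightarrow u'\oplus v\in L).$$
The *index* of $A$ is the number of classes of $\equiv_A$. This equivalence is definable with the parameter $A$.

**Lemma 10.** *There is a formula $\mu(x,y,\bar Z)$ with the following property. For every $t$, if the index of $A$ is large enough in terms of $t$, then for suitable sets $\bar Z$ the formula defines a bijection from a $t$-element subset of $A$ onto a subset of $B$.*

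*Proof.* We first show how to name many words by single positions. Let $\mathcal U$ be a set of words on a common set of positions. For $z\in\mathcal U$, let $P(z)$ contain the positions at which some member of $\mathcal U$ first differs from $z$. These are the branching points along $z$ in the prefix tree of $\mathcal U$. If $|P(z)|\le d$ for all $z$, then $|\mathcal U|\le|\Sigma|^d$. So a large $\mathcal U$ has a member $z$ with large $P(z)$.

For $x\in P(z)$, let $u_x$ be the lexicographically least member of $\mathcal U$ that first differs from $z$ at $x$. These words are distinct. If $\mathcal U$ is definable with parameters, then $u_x$ is definable from $x$, $z$ and those parameters.

Apply this to the least representatives of $\equiv_A$. We obtain a large set $P_0\subseteq A$ and pairwise inequivalent words $u_x$, $x\in P_0$. Identify $v,v'\in\Sigma^B$ if no $u_x$ distinguishes them. This equivalence has at least $\log_2|P_0|$ classes. Applying the construction to its least representatives, we obtain a large set $Q_0\subseteq B$ and words $v_y$, $y\in Q_0$. The matrix
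$$F(x,y)=\begin{cases}1&\text{if }u_x\oplus v_y\in L,\\0&\text{otherwise}\end{cases}$$
is definable with parameters and has pairwise distinct columns.

We extract a diagonal or triangular submatrix, as in [9]. Given $Q_{i-1}$ with at least two elements, choose a row $x_i$ that is not constant on it. Let $\varepsilon_i$ be a most frequent value of this row on $Q_{i-1}$. Let $Q_i\subseteq Q_{i-1}$ contain the columns with that value, and choose $y_i\in Q_{i-1}\setminus Q_i$. This yields at least $\log_2|Q_0|$ distinct rows and columns, with
$$F(x_i,y_i)\ne\varepsilon_i=F(x_i,y_j)\qquad(i<j).$$

By Ramsey's theorem, pass to a subsequence of length $t$ on which $\varepsilon_i$ is a constant $\varepsilon$ and $F(x_i,y_j)$ is constant for $i>j$. Let $P,Q$ be its rows and columns, and let $R\subseteq P\times Q$ be the relation $F\ne\varepsilon$. Then $R(x_i,y_j)$ means either $i=j$ throughout or $i\ge j$ throughout.

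In both cases, $i=j$ holds iff $R(x_i,y_j)$ holds and the $R$-row of $x_i$ is contained in every $R$-row containing $y_j$. This condition is $\mu$. Its parameters are $A,P,Q$, the two chosen words $z$, and a set coding $\varepsilon$. □

A *link* is any restriction of a partial injection that $\mu$ defines for some parameter values. The statement

$$E(P,Q):\quad\text{some link maps $P$ onto $Q$}$$

is definable, and it implies $|P|=|Q|$.

## 5 Consequences of Semilinearity

In this section and the next, $\langle L\rangle$ is semilinear.

A *$t$-table* is a set of positions with two equivalence relations, each having $t$ classes, such that every class of the first meets every class of the second in exactly one point.

**Lemma 11.** *No fixed pair of formulas with set parameters defines $t$-tables for arbitrarily large $t$.*

*Proof.* One can express that, for some parameters, the formulas make a set $U$ into a table. That the two numbers of classes agree is witnessed by a subset meeting each class of either relation exactly once. So the characteristic words of these sets $U$ form a language in $\langle L\rangle$. Their numbers of ones would form an infinite set of squares. Such a set contains no infinite arithmetic progression, so it is not semilinear. □

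A pair $(I,J)$ of intervals is *$h$-heavy* if some link of size $h$ goes from a subset of $I$ to a subset of $J$.

**Lemma 12.** *There is an $h$ such that for no $n$ are there pairwise disjoint intervals $I_1,\dots,I_h$ and pairwise disjoint intervals $J_1,\dots,J_h$ with all pairs $(I_a,J_b)$ $h$-heavy.*

*Proof.* Otherwise such intervals exist for $h=t^2$ and every $t$. Number both families from left to right. Let $\pi$ be the permutation of $[t^2]$ that transposes a $t\times t$ array listed by rows.

For each $a$, choose a link of size exactly $a$ from $I_a$ into $J_{\pi(a)}$. Let $P$ be the union of the domains of these links and $Q$ the union of their ranges. Since the sizes are distinct,
$$E(P\cap I_a,\,Q\cap J_b)\iff b=\pi(a).$$
Thus $\pi$ is definable from $P$, $Q$ and the sets of left and right ends of the intervals.

Two more parameters divide each family into consecutive groups of $t$ intervals. On $\{\min I_a\mid a\le t^2\}$, take as first equivalence that $I_a,I_{a'}$ are in the same group. Take as second equivalence that $J_{\pi(a)},J_{\pi(a')}$ are. This is a $t$-table, contrary to Lemma 11. □

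Fix this $h$, and say *heavy* for $h$-heavy. Links depend on set parameters, and their union may contain almost all pairs of positions. The key step is to replace them by a single sparse relation without parameters.

**Lemma 13.** *There is a definable relation $H_n\subseteq[n]^2$ such that*

1. *$H_n$ meets $I\times J$ for every heavy pair $(I,J)$, and*
2. *if $X\times Y\subseteq H_n$, then $\min(|X|,|Y|)$ is bounded.*

*Proof.* For a family $\mathcal I$ of intervals, define its greedy piercing set $Z=\mathrm{pierce}(\mathcal I)$ by
$$x\in Z\iff\text{some }[p,x]\in\mathcal I\text{ contains no element of $Z$ smaller than $x$}.\tag{1}$$
By induction on $x$, exactly one set satisfies (1), so $Z$ is definable whenever $\mathcal I$ is. By (1), $Z$ meets every member of $\mathcal I$. Put
$$\begin{aligned}
V(I)&=\mathrm{pierce}\{J\mid (I,J)\text{ is heavy}\},\\
W(y)&=\mathrm{pierce}\{I\mid y\in V(I)\},\\
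H_n&=\{(x,y)\mid x\in W(y)\}.
\end{aligned}$$
If $(I,J)$ is heavy, there is a $y\in V(I)\cap J$, and then an $x\in W(y)\cap I$. This proves the first item.

For $(x,y)\in H_n$, let $g(x,y)$ be the largest $p$ with $y\in V([p,x])$. This function is definable. By (1), $x$ is the only element of $W(y)$ in $[g(x,y),x]$.

Suppose that the second item fails, and let $t\ge h$. Take $X\times Y\subseteq H_n$ with $X=\{x_1<\dots<x_{2t}\}$ and $Y$ very large. With $x_0=0$, we have
$$x_{a-1}<g(x_a,y)\le x_a\qquad(y\in Y).\tag{2}$$
A function on $z^2$ points is constant or injective on some $z$ of them. So we can shrink $Y$ to $\{y_1<\dots<y_t\}$ such that each function $g(x_a,\cdot)$ is constant or injective on $Y$.

Assume that $t$ of these functions are constant. By (2), the corresponding intervals $I_a=[g(x_a,\cdot),x_a]$ are disjoint, and $Y\subseteq V(I_a)$. Put $y_0=0$ and $J_b=[y_{b-1}+1,y_b]$. By (1), there is a heavy pair $(I_a,[p,y_b])$ with $p>y_{b-1}$. Hence all pairs $(I_a,J_b)$ are heavy, contrary to Lemma 12.

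So $t$ of the functions are injective. Let $X'$ contain the corresponding $x_a$. By (2), $g$ is injective on $X'\times Y$. Its image, with the relations "same first argument" and "same second argument", is a $t$-table defined from $X'$ and $Y$. Since $t$ was arbitrary, this contradicts Lemma 11. □

A set of positions *covers* a set of pairs if it contains a coordinate of each pair.

**Lemma 14.** *The relation $H_n$ contains boundedly many arithmetic progressions, called runs, with the following properties.*

1. *Their steps come from a fixed finite set of vectors with both coordinates nonzero.*
2. *Boundedly many positions cover the pairs of $H_n$ outside the runs.*
3. *Every subset of the union of the runs is defined by one fixed formula with set parameters. In a suitable enumeration, the $i$-th run is definable without parameters.*

*Proof.* By Lemma 2, $\{(n,x,y)\mid(x,y)\in H_n\}$ is a finite union of linear sets. Suppose that the periods of one of them span $\mathbb Q^3$. Then $(0,d,0)$ and $(0,0,d)$ are integer combinations of these periods for some $d>0$. Starting from a point with large coefficients, we find products $X\times Y\subseteq H_n$ with both factors arbitrarily large. This contradicts Lemma 13.

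So each span has dimension at most two. No nonzero period has $n$-coordinate zero, because $x,y\le n$. Hence, for each $n$, the pairs contributed by one linear set lie on a line of fixed direction. Project them injectively to one coordinate and apply Lemma 2(3). It follows that $H_n$ is a union of at most $\nu$ arithmetic progressions, called *pieces*, for a constant $\nu$. Their steps come from a fixed finite set. By passing to common multiples, we arrange that there is only one step for each direction.

Let $D$ contain the steps that are neither horizontal nor vertical. A *run* is a maximal progression in $H_n$ with a step in $D$ and more than $\nu$ points. A run has two points in a common piece. It therefore has the step of that piece and, by maximality, contains it. So there are at most $\nu$ runs.

A piece not contained in a run is horizontal, vertical, or has at most $\nu$ points. Hence $\nu^2$ positions cover all such pieces.

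A pair lies in a run iff it lies in a progression of $\nu+1$ points of $H_n$ with a step in $D$. So the union of the runs is definable. In this union, each $x$ has at most $\nu$ partners $y$. A subset can thus be coded by $\nu$ sets, the $i$-th of which contains those $x$ whose $i$-th smallest partner is selected. This allows us to quantify over subsets of the union, to recognize the runs, and to order them by step and first point. □

By Lemma 2(2), the large lengths split into finitely many residue classes on which the number and steps of the runs are constant and their end points are affine in $n$. **Fix such a class $N$.** Until the last step of the proof, all statements concern large $n\in N$.

We discard the runs of bounded length, which preserves Lemma 14. Each remaining run lies on a line $y=\sigma x+\tau n+\kappa$ with $\sigma\ne0$. Its first coordinates go from $\alpha n+O(1)$ to $\beta n+O(1)$ in constant steps, where $\alpha<\beta$. All these constants are rational. The *limit* of the run is the map
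$$\varphi:[\alpha,\beta]\to[0,1],\qquad\varphi(\xi)=\sigma\xi+\tau.$$
Let $\mathcal F$ be the finite set of these limits and their inverses. For $\varphi\in\mathcal F$, let $R_\varphi$ be a corresponding run or the converse of one.

**Lemma 15.** *Every point of $[0,1]$ has a finite orbit under the partial maps in $\mathcal F$.*

*Proof.* An infinite orbit is an infinite, connected, locally finite graph, so it contains an infinite simple path. A tail of this path avoids the finitely many ends of domains. Thus, for any $t$, there are distinct points $\xi_1,\dots,\xi_t$ and maps $\varphi_i\in\mathcal F$ with $\varphi_i(\xi_i)=\xi_{i+1}$, where $\xi_i$ is interior to the domain of $\varphi_i$.

Choose a closed interval around $\xi_1$ so small that it and its successive images are defined and pairwise disjoint. Inside it, choose $t$ disjoint closed intervals of positive length. Let $K_{ij}$ be the image near $\xi_i$ of the $j$-th one.

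For large $n$, the sets $U_{ij}=nK_{ij}\cap[n]$ are intervals of positions, no two of them adjacent. Moreover, $R_{\varphi_i}$ contains a pair in $U_{ij}\times U_{i+1,j}$, as we see by taking a point of its domain near the middle of $U_{ij}$. Select one such pair for each $i<t$ and each $j$. By Lemma 14(3), the selection is definable with a fixed number of parameters.

Consider the positions $\min U_{ij}$. The relation "same $i$" is definable once we mark the leftmost of them for each $i$. The relation "same $j$" is connectivity through the selected pairs and through successor steps inside $\bigcup U_{ij}$. We have defined a $t$-table, contrary to Lemma 11. □

## 6 Assembling the Pattern

Call a rational $\gamma\in[0,1]$ a *landmark* if some definable position equals $\gamma n+O(1)$. By Lemma 2(2), the error is eventually periodic. So $x\le\gamma n+\kappa$ is then definable for every rational $\kappa$.

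The points $0$ and $1$ are landmarks, and so are the ends of the domains of the maps in $\mathcal F$. If a landmark $\gamma$ lies in the domain of $\varphi\in\mathcal F$, then $\varphi(\gamma)$ is a landmark: take the $R_\varphi$-partner of a domain point nearest to $\gamma n$, breaking ties to the left.

A pattern *fits* if

- (a) its boundaries are landmarks;
- (b) the domain of each $\varphi\in\mathcal F$ is a union of blocks, and on each such block $j$ the map $\varphi$ equals some $\varphi_{jk}$;
- (c) $\sim$ is the equivalence generated by the pairs $(j,k)$ occurring in (b).

**Lemma 16.**

1. *For a fitting pattern, all $S_{jk}$ with $j\sim k$ are definable.*
2. *A fitting pattern exists.*
3. *Given a fitting $\Pi$ and finitely many landmarks, there is a fitting $\Pi'\succeq\Pi$ having them among its boundaries.*

*Proof.* 1. By (a), the anchors of each zone are definable. If $\varphi$ equals $\varphi_{jk}$ on block $j$, then Lemma 7, applied to $R_\varphi$, defines $S_{jk}$. The remaining relations are obtained by composition.

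2. Let $C$ be the union of the orbits of $0$, $1$ and all ends of domains. By Lemma 15, this is a finite set of landmarks. Take $C$ as the set of boundaries, and choose integers $|\rho_j|$ proportional to the block lengths. Each $\varphi\in\mathcal F$ maps the points of $C$ in its domain onto those in its range, so it maps blocks onto blocks.

This defines a graph on the blocks. Choose a spanning forest, and direct the blocks so that the maps on its edges preserve directions. As in the first item, $S_{jk}$ is definable whenever $j$ and $k$ lie in the same component.

Suppose that some $\varphi$ maps block $j$ onto block $k$ and reverses the direction, where $j=k$ is allowed. Let $y(\theta)$ be the $R_\varphi$-partner of the domain point nearest to $a_j(\theta)$. Then
$$y(\theta)=a_k(q-1-\theta)+O(1).$$
Using $S_{jk}$, we can define the first anchor $a_j(\theta)$ for which $y(\theta)$ does not lie beyond $a_k(\theta)$ in the direction of zone $k$. It has $\theta=q/2+O(1)$. So the midpoint of block $j$ is a landmark, and hence so are the midpoints of all blocks in its component.

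In each such component, halve all blocks and direct each half towards the former midpoint. Every affine bijection between two of the former blocks respects these directions. Now (a) and (b) hold, and we define $\sim$ by (c).

3. If a given landmark is interior to a block, cut all equivalent blocks at the corresponding point and keep the directions. The new boundaries lie in the orbit of the landmark, so (a) persists. Condition (b) persists because the maps preserve directions. Repeat this for each landmark, and define $\sim'$ by (c). On block $j$, each $\varphi_{jk}$ with $j\sim k$ is a composition of maps from $\mathcal F$. Hence $\Pi\preceq\Pi'$. □

Fix a fitting pattern $\Pi$. Order the positions first by the $\sim$-class of their zone, using some fixed order of the classes, then by round, and then by $<$. Put the left-over positions last. This order $\lhd$ is definable from the relations of $\Pi$, and hence also in MSO+$L$.

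**Lemma 17.** *The initial segments of $\lhd$ have bounded index.*

*Proof.* Let $A$ be an initial segment and $B$ its complement. In each zone, the completed rounds occupy consecutive positions, and $A$ contains only boundedly many other positions. So $A$ and $B$ are unions of boundedly many intervals.

Consider a pair $(x,y)$ in a run. With boundedly many exceptions near the boundaries, (b) shows that $x$ and $y$ lie in equivalent zones and that their rounds differ by $O(1)$. They are then at bounded distance in $\lhd$. Runs are partial injections, so only boundedly many of their pairs lie in $A\times B$. By Lemma 14(2), $H_n\cap(A\times B)$ is covered by at most $w$ positions, where $w$ is independent of $n$ and $A$.

Suppose that $A$ has very large index. Lemma 10 gives a large link from $A$ into $B$. A large part of it goes from one interval $I\subseteq A$ into one interval $J\subseteq B$. By the Erdős–Szekeres theorem, this part has a monotone restriction of size $h(w+1)$.

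Cut that restriction into $w+1$ consecutive links of size $h$. The convex hulls of their domains are disjoint subintervals of $I$, and those of their ranges are disjoint subintervals of $J$. Each of these heavy pairs contains a pair of $H_n$ by Lemma 13. We obtain $w+1$ pairs in $H_n\cap(A\times B)$, no two of which share a position. They cannot be covered by $w$ positions. □

*Proof of Theorem 9, $1\Rightarrow2$.* Let $s$ bound the indices in Lemma 17. For each initial segment $A$, number the classes of $\equiv_A$ in the lexicographic order of their least members. Each statement "$u$ lies in class number $i$", for $i\le s$, is definable.

If $x$ is the next position after $A$, then extending two $\equiv_A$-equivalent words by the same letter at $x$ gives $\equiv_{A\cup\{x\}}$-equivalent words. So $x$ carries a transition function
$$\delta_x:[s]\times\Sigma\to[s],$$
in which we set unused entries to $1$. A word belongs to $L$ iff these functions, applied in the order $\lhd$ from state $1$, lead into the set $T_n$ of accepting classes of $\equiv_{[n]}$.

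It remains to describe the dependence on $x$ and $n$. For each function $\delta$, the set $\{x\mid\delta_x=\delta\}$ is definable. By Lemma 2, there is a $d$ such that only boundedly many $x\le n-d$ satisfy $\delta_x\ne\delta_{x+d}$. Call these positions *breaks*. The $i$-th break is definable.

By Lemma 2(2), split $N$ into finitely many residue classes $N'$ on each of which, for large $n$,

- the number of breaks is constant, and each break has the form $\gamma n+\kappa$;
- $T_n$ and $\delta_1,\dots,\delta_d$ are constant, and so is $\delta_{x+d}$ for the $i$-th break $x$, for every $i$.

On $N'$, the numbers $\gamma$ are landmarks and $\Pi$ still fits. By Lemma 16(3), there is a fitting $\Pi'\succeq\Pi$ having these numbers among its boundaries.

The relations of $\Pi'$ define the breaks. They then define all the sets $\{x\mid\delta_x=\delta\}$: go back from $x$ in steps of $d$ until reaching a position that is at most $d$ or lies exactly $d$ after a break. By Proposition 8, they also define $\lhd$. Guessing the sequence of states now defines $L$ on the lengths in $N'$.

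Conversely, by Lemma 16(1), the relations of $\Pi'$ are definable in MSO+$L$ on $N'$. Thus $\langle L\rangle$ and $\mathrm{FOLD}(\Pi')$ have the same restrictions to $N'$. There are finitely many classes $N$ and $N'$, and passing to a common modulus proves the theorem. □

## 7 Further Consequences

### 7.1 Context-Free Families and Maximal Families

**Theorem 18.** *For an arbitrary language $L$, the following are equivalent.*

1. *$\langle L\rangle\subseteq\mathrm{CF}$.*
2. *$\langle L\rangle\subseteq\mathrm{LIN}$.*
3. *$\langle L\rangle=\mathrm{FOLD}(\Pi_0,\dots,\Pi_{M-1})$, where each $\Pi_i$ is of one of these kinds:*
   - *a single block (the regular languages);*
   - *two inequivalent blocks (regular languages with one marked cut at a fixed proportion);*
   - *a rate vector $(a,-b)$ with $a,b\ge1$ (fixed-rate linear languages).*

*Proof.* Each of the three kinds of family is contained in some $\mathrm{FOLD}((a,-b))\subseteq\mathrm{LIN}$, and LIN is closed under union. Thus $3\Rightarrow2\Rightarrow1$.

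Assume the first item. By Parikh's theorem [15] and Theorem 9, $\langle L\rangle=\mathrm{FOLD}(\Pi_0,\dots,\Pi_{M-1})$. Consider one pattern on its residue class.

If it has at least three blocks, write $\mathtt a$ on the first zone, $\mathtt b$ on the second and $\mathtt c$ on the rest. In the resulting language, all three exponents tend to infinity with the length. Pumping a long word leaves one exponent unchanged, so this language is not context-free.

The only other case to exclude is that of two equivalent blocks with the same direction. By Proposition 8, we may assume $\rho_1,\rho_2>0$. Consider the words $\mathtt a^i\mathtt b^j\mathtt c^{i'}\mathtt d^{j'}$ in which the letters $\mathtt a,\mathtt b$ fill the first zone, and the first $\mathtt b$ and first $\mathtt d$ form a pair of $S_{12}$. They satisfy
$$\rho_2i=\rho_1i',\qquad\rho_2j=\rho_1j'+O(1).$$
Take such a word with four large exponents. Pumping changes at most two neighbouring exponents, and hence at most one side of each equation. Repeated pumping violates one of the equations, so this language is not context-free either. □

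Let ELPL be the union of the families $\mathrm{FOLD}(\rho)$ over all rate vectors with entries $\pm1$. Let $\zeta_m=(1,-1,\dots,1,-1)$ have $2m$ entries. The families $\mathrm{FOLD}(\zeta_m)$ are those of the even linear simple matrix languages [11, Remark 17].

**Corollary 19.**

1. *For all $a,b\ge1$, $\mathrm{FOLD}((a,-b))$ is maximal among the closed families of context-free languages. In particular, this holds for the even linear languages.*
2. *$\mathrm{ELPL}=\bigcup_m\mathrm{FOLD}(\zeta_m)$, and this family is maximal among the closed semilinear families.*

*Proof.* 1. Adjoin any language from a closed context-free extension. The resulting finitely generated family is described by Theorem 18. By Proposition 8, each of its patterns satisfies $(a,-b)\preceq\Pi_i$. Since $\Pi_i$ has at most two blocks, it defines the same family as $(a,-b)$.

2. The maps $\xi\mapsto\pm\xi+i/m$, with $i\in\mathbb Z$, respect the blocks and directions of $\zeta_m$ wherever they stay in $[0,1]$. So, if all equivalent blocks of a pattern $\Pi$ have equal length, then $\Pi\preceq\zeta_m$ for every multiple $m$ of its rate sum $r$. This proves the stated equality. It also shows that ELPL is a directed union of closed semilinear families, hence closed and semilinear.

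Let $L$ belong to a closed semilinear extension of ELPL, and apply Theorem 9. If equivalent blocks have equal length in every $\Pi_i$, then $L\in\mathrm{ELPL}$.

Otherwise, some $\Pi_i$, with rate sum $r$, has blocks $j\sim k$ with $k$ shorter than $j$. Apply Theorem 9 to the family generated by $L$ and $\mathrm{FOLD}(\zeta_r)$. By Proposition 8, there is a pattern $\Pi'$ with $\Pi_i\preceq\Pi'$ and $\zeta_r\preceq\Pi'$.

Follow $\varphi_{jk}$ by the translation by $c_{j-1}-c_{k-1}$. The result is a strict contraction of block $j$ into itself. Both maps take boundaries of $\Pi'$ to boundaries of $\Pi'$. So the contraction permutes the finite set of boundaries of $\Pi'$ in block $j$. This is impossible, since that set has positive diameter. □

### 7.2 Inference Methods

**Corollary 20.** *Let $\langle L\rangle$ be semilinear. There is one folding $\Psi$ such that the following hold for all $K\in\langle L\rangle$.*

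1. *An automaton for $\Psi(K)$ can be computed from an MSO+$L$ formula for $K$. Hence emptiness, inclusion and equivalence are decidable for such formulas.*
2. *One learner, depending only on $\Psi$, identifies $K$ from membership and equivalence queries with hypotheses in $\Psi^{-1}(\mathrm{REG})$. Its time is polynomial in the alphabet size, the number of states of the minimal deterministic automaton for $\Psi(K)$, and the length of the longest counterexample.*

*Proof.* Take $\Psi$ from Theorem 9, and fix an automaton for $\Psi(L)$. By Lemma 6, both $<$ and $L$ have fixed MSO definitions in terms of the reading order. Substitute them into the formula for $K$ and translate the result into an automaton.

For the second item, $\Psi$ and its inverse are computable in polynomial time. As in [11, Theorem 19], run Angluin's algorithm [3] on $\Psi(K)$, translating membership queries by $\Psi^{-1}$ and counterexamples by $\Psi$. □

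*Remark 21.* Theorem 9 also describes the hierarchies proposed in [11, Section 7], provided that they extend REG. Let $\Phi$ be any permutation family with $\mathrm{REG}\subseteq\Phi^{-1}(\mathrm{REG})$. Every level $\Phi^{-i}(\mathrm{REG})$ is closed and semilinear, and it is generated by the language that marks the pairs of its reading order. So every level is one of the families of Definition 5.

*Remark 22.* The following examples show the role of the hypotheses.

- Let $K=\{w\in\{\mathtt a,\mathtt b,\mathtt c\}^*\mid |w|_{\mathtt a}=|w|_{\mathtt b}\}$. The logic MSO+$K$ expresses equality of cardinalities, hence addition, and so it defines arbitrarily large tables. Thus no folding makes $K$ regular. Yet $K$ is accepted by a deterministic Parikh automaton [14]. Nondeterministic Parikh automata give a semilinear family with all our closure properties except complement. Deterministic ones give such a family with all except codings.
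- The inclusion of REG cannot be dropped. Arbitrary permutation families $\Phi$ give uncountably many languages $\Phi^{-1}(\mathtt a^*\mathtt b^*)$, whereas foldings give only countably many.
- Semilinearity cannot be replaced by decidability. For $L=\{\mathtt a^{n^2}\mid n\ge0\}$, satisfiability in MSO+$L$ reduces to asking whether an ultimately periodic set contains a square or a non-square, which is decidable.

## 8 Conclusions

Permutations and control sets were introduced as convenient ways of transferring learning algorithms. We have shown that, among the closed semilinear families, they account for every finitely generated example. Within the context-free languages, only the grammars of Amar and Putzolu remain, with a rate that may depend periodically on the length.

Theorem 9 starts from an arbitrary language, and it gives no procedure for finding the folding. It would be interesting to know whether one can decide, for a given deterministic context-free language, if some folding makes it regular. Another question is which context-free families remain when closure under complement is weakened to closure under intersection.
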